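\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}

\title{A Short Proof That Thompson Sampling\\ Is $2$-Competitive for Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of a theorem of Sellke and Valiant \cite{SV26}: in a
Bayesian bandit with independent arms that advance only when played, the
expected number of \emph{mistakes} (plays of an arm other than the best one)
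made by Thompson sampling is within a factor $2$ of the minimum over all
policies. We run Thompson sampling and a competing policy on the same arms and
compare their play counts. The bound then follows from a deterministic count
and two symmetries of the posterior sample, with no dynamic programming and no
induction on the horizon. The proof covers the full model, including countably
many arms, tied scores, and arbitrary dependence within an arm.
\end{abstract}

\section{Introduction}

In a Bayesian bandit problem, a learner faces several arms whose
characteristics are drawn independently from known priors. It plays one arm per
round and receives feedback from that arm alone. One arm is the best, for
instance because it has the largest mean reward, and a round spent on any other
arm is a \emph{mistake}. Thompson sampling plays each arm with its posterior
probability of being the best. It does no planning and ignores the horizon.
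Nevertheless, \cite{GM14} conjectured that no policy can improve on its expected
number of mistakes by more than a factor of $2$, and established the case of two
arms. \cite{SV26} proved the conjecture in a broader model, where each arm is a
hidden score together with an arbitrary sequence of observations.

This paper gives a simpler proof of their theorem. The argument of \cite{SV26},
which is the only earlier proof we know of, is an induction on the horizon,
carried out over all posteriors at once, that compares two Bellman recursions.
Its inductive step introduces auxiliary problems with a free observation and
converts policies between these problems by simulation. The cost of the
conversion is controlled by a measure-preserving injection that swaps an
adaptively chosen set of arms.

Our argument compares the two policies directly. We treat the number of times
the competitor plays an arm as a \emph{quota} for that arm. A round of Thompson
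sampling is \emph{charged} if it plays a wrong arm within its quota, or if the
quota of the best arm has already been met. On every outcome, the number of
charged rounds is at most the competitor's number of mistakes. In every round,
a mistake is at most twice as likely as a charge. The first fact is a count, and
the main step in the second is to swap one fixed arm with its posterior sample.

\paragraph{Related work.}
The algorithm goes back to \cite{Tho33}. Most of its theory concerns regret
against a player who knows the best arm; see \cite{AG12,KKM12,RV14} and the book
\cite{LS20}. Several devices from that literature appear below. Drawing every
arm's observations in advance is standard \cite{LS20}. The Bayesian analysis of
\cite{RV14} rests on the fact that the sample and the truth have the same law
given the history. Rounds in which the sample is optimistic are singled out in
\cite{AL17}. Splitting the plays of an arm at a threshold is familiar from
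\cite{ACF02,AG12}, and we borrow the word ``saturated'' from the latter. The
thresholds in those works are computed from the gaps between the means, whereas
ours are the random play counts of another policy.

For a single round, the theorem says that guessing a label by sampling from its
posterior at most doubles the Bayes error. This is the inequality behind the
nearest neighbor bound of \cite{CH67}.

\paragraph{Acknowledgement.}
The model, Theorem~\ref{thm:main} and Corollary~\ref{cor:weights} are from
\cite{SV26}, whose authors credit their proof to an early version of GPT-5.6.
We also take two ideas from that proof. One is to halve the mistake probability
according to whether the sample or the truth has the larger maximum, with ties
ordered by index. The other is to exchange arm data that the competitor has not
read between these two copies. What is new here is the comparison through quotas
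and charged rounds, which replaces the recursions and the simulation, and the
single-arm identity \eqref{eq:one-arm}, which replaces the injection. No result
of \cite{SV26} is assumed.

\section{Model and results}

We use the model of \cite{SV26} with no additional assumptions.

\subsection{Independent arms}

\paragraph{Scores and observations.}
The arms are indexed by a nonempty set \(\mathcal I\subseteq\mathbb N\), which
may be infinite. Arm \(i\) is a random sequence
\[
        Z_i=(S_i,O_{i,1},O_{i,2},\ldots),
\]
where the score \(S_i\) is a real number and the observations \(O_{i,k}\) lie in
a standard Borel space \(\mathsf O_i\). The law of
\(Z=(Z_i)_{i\in\mathcal I}\) is the prior. It is \emph{admissible} if the
\(Z_i\) are independent and \(\sup_i S_i\) is almost surely attained, and we
consider only such priors. The joint law of the entries of a single \(Z_i\) is
unrestricted. The \emph{best arm} \(I^\star\) is the least index at which the
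supremum is attained.

\paragraph{Policies and posteriors.}
Let \(A_t\) be the arm played in round \(t\), and let \(N_i(t)\) count the plays
of arm \(i\) in rounds \(1,\ldots,t\). The \(k\)-th play of arm \(i\) reveals
\(O_{i,k}\). The history \(H_t\) lists the actions and observations of the first
\(t\) rounds. A policy selects \(A_t\) as a measurable function of \(H_{t-1}\)
and a random seed independent of \(Z\).

The arms remain independent given the history. To see this, fix a finite
sequence of actions in which each arm \(i\) occurs \(n_i\) times. The probability,
given \(Z\), that the policy begins with these actions depends only on the
prefixes \((O_{i,1},\ldots,O_{i,n_i})\). The actions therefore carry no
information about \(Z\) beyond these prefixes, and the posterior is obtained by
conditioning each \(Z_i\) on its own prefix.

\paragraph{Thompson sampling and mistakes.}
In round \(t\), Thompson sampling uses fresh randomness to draw
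\(\widetilde Z\) from the conditional law of \(Z\) given \(H_{t-1}\), and takes
\(A_t\) to be the best arm of \(\widetilde Z\). Here we sample whole sequences,
including the entries already revealed, although only the sampled scores
\(\widetilde S_i\) affect the action. By the preceding paragraph, the sample has
the following property.
\begin{itemize}
\item[(P)] Given \(H_{t-1}\), the variables \(Z_i,\widetilde Z_i\)
\((i\in\mathcal I)\) are all independent. For each \(i\), the sequences \(Z_i\)
and \(\widetilde Z_i\) have the same conditional law, and their first
\(N_i(t-1)\) observations agree almost surely.
\end{itemize}
The expected number of mistakes of a policy \(\pi\) in \(T\) rounds, and its
optimal value, are
\[
        L_T^\pi=\E^\pi\!\left[\sum_{t=1}^T\1_{\{A_t\ne I^\star\}}\right],
        \qquad
        L_T^\star=\inf_\pi L_T^\pi .
\]
We write \(L_T^{\mathrm{TS}}\) when the policy is Thompson sampling.

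\subsection{Main theorem}

\begin{theorem}[\cite{SV26}]\label{thm:main}
For every admissible prior on finitely or countably many arms and every finite
horizon \(T\),
\[
        L_T^{\mathrm{TS}}\le 2L_T^\star .
\]
\end{theorem}

\subsection{Examples}

\paragraph{Stochastic bandits.}
Draw a reward distribution independently for each arm \(i\), let \(S_i\) be its
mean, and let the \(O_{i,k}\) be conditionally independent samples from it.
Theorem~\ref{thm:main} is then the conjecture of \cite{GM14}.

\paragraph{Sharpness.}
The constant cannot be lowered, as was already noted in \cite{GM14}. Take two
Bernoulli arms. The first has mean \(1/2\), and the second has mean \(1\) with
probability \(\varepsilon<1/2\) and mean \(0\) otherwise. Then
\(L_1^\star=\varepsilon\) and
\(L_1^{\mathrm{TS}}=2\varepsilon(1-\varepsilon)\), so the ratio tends to \(2\)
as \(\varepsilon\to0\).

\subsection{Round weights and random horizons}

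Since Thompson sampling is the same policy for every horizon, the bounds for
different horizons can be added. This covers geometric discounting in
particular.

\begin{corollary}[\cite{SV26}]\label{cor:weights}
For every policy \(\pi\) and all deterministic weights
\(w_1\ge w_2\ge\cdots\ge0\),
\[
        \E^{\mathrm{TS}}\!\left[\sum_{t\ge1}w_t\1_{\{A_t\ne I^\star\}}\right]
        \le
        2\,\E^{\pi}\!\left[\sum_{t\ge1}w_t\1_{\{A_t\ne I^\star\}}\right].
\]
The same comparison holds for the expected number of mistakes up to a hidden,
possibly infinite, horizon \(\tau\) that is independent of the arms and the seeds.
\end{corollary}

\begin{proof}
If the weights are eventually zero, the two expectations equal
\(\sum_T(w_T-w_{T+1})L_T^{\mathrm{TS}}\) and \(\sum_T(w_T-w_{T+1})L_T^\pi\), and
Theorem~\ref{thm:main} applies term by term. Truncation and monotone convergence
give the general case. For the last assertion, take \(w_t=\Pp(\tau\ge t)\).
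\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Fix \(T\) and a policy \(\pi\). We must show that
\(L_T^{\mathrm{TS}}\le2L_T^\pi\). The loss of a randomized policy is an average
of losses of deterministic ones, so we may take \(\pi\) to be deterministic.
We first reduce the claim to a bound for one round, and then prove that bound by
symmetry.

\subsection{Quotas and the one-round bound}

Run \(\pi\) and Thompson sampling separately, for \(T\) rounds each, on the same
\(Z\). From now on \(A_t\), \(N_i(t)\) and \(H_t\) refer to Thompson sampling.
The \emph{quota} \(M_i\) is the total number of times \(\pi\) plays arm \(i\).
It is a function of \(Z\), and the number of mistakes made by \(\pi\) is
\begin{equation}
        \ell=\sum_{i\ne I^\star}M_i=T-M_{I^\star}.
        \label{eq:ell}
\end{equation}
Call arm \(i\) \emph{saturated} in round \(t\) if \(N_i(t-1)\ge M_i\). Thus a
play of arm \(i\) finds it unsaturated exactly when it is one of the first
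\(M_i\) plays of that arm. Round \(t\) is \emph{charged} on the event
\[
        C_t=\{A_t\ne I^\star\text{ and }A_t\text{ is unsaturated in round }t\}
        \;\cup\;
        \{I^\star\text{ is saturated in round }t\}.
\]

\begin{proposition}\label{prop:round}
For every \(t\in\{1,\ldots,T\}\), we have
\(\Pp(A_t\ne I^\star)\le2\,\Pp(C_t)\).
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Proposition~\ref{prop:round}]
On every outcome, at most \(\ell\) of the \(T\) rounds are charged. There are two
cases, one for each expression in \eqref{eq:ell}.
\begin{itemize}
\item If \(N_{I^\star}(T)<M_{I^\star}\), then \(I^\star\) is never saturated.
Each charged round is therefore one of the first \(M_i\) plays of some arm
\(i\ne I^\star\), and there are at most \(\sum_{i\ne I^\star}M_i\) of these.
\item If \(N_{I^\star}(T)\ge M_{I^\star}\), then the first \(M_{I^\star}\) plays
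of \(I^\star\) all take place, and none of them is charged. This leaves at most
\(T-M_{I^\star}\) charged rounds.
\end{itemize}
Consequently
\[
        L_T^{\mathrm{TS}}
        =\sum_{t=1}^T\Pp(A_t\ne I^\star)
        \le2\sum_{t=1}^T\Pp(C_t)
        \le2\,\E\ell
        =2L_T^\pi.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}

Let \(\widetilde Z\) be the sample drawn in round \(t\). It suffices to prove the
bound given \(H_{t-1}\), so all probabilities below are conditional on this
history. The counts \(n_i=N_i(t-1)\) are then constants, while the quotas remain
functions of \(Z\).

To account for ties, put \(V_i=(S_i,-i)\) and
\(\widetilde V_i=(\widetilde S_i,-i)\), and order such pairs lexicographically.
Then \(V_{I^\star}=\max_iV_i\) and \(\widetilde V_{A_t}=\max_i\widetilde V_i\).
Consider the disjoint events
\[
        U=\{\widetilde V_{A_t}>V_{I^\star}\},
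        \qquad
        D=\{\widetilde V_{A_t}<V_{I^\star}\}.
\]

\paragraph{Swapping all arms.}
If \(A_t\ne I^\star\), the two maxima differ, so \(U\) or \(D\) occurs.
Exchanging \(Z\) with \(\widetilde Z\) preserves their joint law by (P). It
leaves the event \(\{A_t\ne I^\star\}\) unchanged and interchanges \(U\) and
\(D\). Hence
\begin{equation}
        \Pp(A_t\ne I^\star)=2\,\Pp(A_t\ne I^\star,\ U).
        \label{eq:half}
\end{equation}

\paragraph{Swapping one arm.}
Now fix an arm \(i\) and exchange only \(Z_i\) with \(\widetilde Z_i\). By (P),
this also preserves the law of \((Z,\widetilde Z)\).

The exchange does not affect whether arm \(i\) is saturated, that is, whether
\(M_i\le n_i\). Indeed, we can decide this by running \(\pi\) until it either
finishes or asks for an \((n_i+1)\)-st play of arm \(i\). That run reads only
the other arms and the first \(n_i\) observations of arm \(i\), and by (P) the
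exchange alters none of these.

The event \(\{A_t=i\}\cap U\) says that \(\widetilde V_i\) strictly exceeds every
other entry of the combined list \((V_j,\widetilde V_j)_{j\in\mathcal I}\). The
event \(\{I^\star=i\}\cap D\) says the same of \(V_i\). The exchange turns one
into the other, so
\begin{equation}
        \Pp(A_t=i,\ i\text{ saturated},\ U)
        =
        \Pp(I^\star=i,\ i\text{ saturated},\ D).
        \label{eq:one-arm}
\end{equation}

Applying \eqref{eq:half}, and then \eqref{eq:one-arm} summed over
\(i\in\mathcal I\), we obtain
\begin{align*}
        \tfrac12\,\Pp(A_t\ne I^\star)
        &\le\Pp(A_t\ne I^\star,\ A_t\text{ unsaturated},\ U)
           +\Pp(A_t\text{ saturated},\ U)\\
        &=\Pp(A_t\ne I^\star,\ A_t\text{ unsaturated},\ U)
           +\Pp(I^\star\text{ saturated},\ D).
\end{align*}
The two events in the last line are disjoint subsets of \(C_t\), so their
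probabilities sum to at most \(\Pp(C_t)\). This proves
Proposition~\ref{prop:round}, and with it Theorem~\ref{thm:main}.\qed

\begin{remark}
The quotas need not come from a policy, and need not sum to \(T\). Let
\(M_i\in\{0,\ldots,T\}\) be any measurable functions of \(Z\) such that each
event \(\{M_i\le n\}\) is determined by \(O_{i,1},\ldots,O_{i,n}\) and
\((Z_j)_{j\ne i}\). In other words, \(M_i\) is a stopping rule for arm \(i\) that
may consult everything about the other arms, including their scores. The proof of
Proposition~\ref{prop:round} applies unchanged, and the two cases of the count give
\[
        L_T^{\mathrm{TS}}
        \le
        2\,\E\max\Big\{\sum_{i\ne I^\star}M_i,\ T-M_{I^\star}\Big\}.
\]
\end{remark}

\end{document}
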